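# The Worst-Case Size of δ-Stable State Space Partitions When Every Transition Is Smaller Than δ

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many blocks the stability criterion of action-dependent state space partitioning can require. Suppose that every discounted transition probability is at most $p<\delta$. Put $k=\lceil\delta/p\rceil$ and $\alpha_k=2/(k+\sqrt{k^2+4k-4})$. For fixed $p$ and $\delta$, and fixed numbers of options and initial blocks, every $n$-state model has a $\delta$-stable refinement with $O(n^{\alpha_k+\varepsilon})$ blocks, which can be found in expected polynomial time. Conversely, if $\delta/p$ is not an integer and $\delta$ is below the discount factor, there are models that require $n^{\alpha_k-\varepsilon}$ blocks. Their number of actions depends on $\varepsilon$ but not on $n$. For $\delta/2<p<\delta$ the exponent is therefore $\sqrt2-1$. Under the same conditions, allowing $\log_2 n$ options raises the exponent to exactly $1/k$.

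**Index Terms**—Markov Decision Process, State Abstraction, Approximate Bisimulation, Hypergraph Coloring.

## I. INTRODUCTION

Hierarchical reinforcement learning tries to replace a large decision problem by a small one. Options shorten the sequence of decisions, and state abstraction reduces the number of situations in which a decision must be made. The benefit depends on how many abstract states are left.

Asadi and Huber [1] build abstract states by refining a partition until it is $\delta$-stable. This means that two states in the same block must have discounted probabilities within $\delta$ of entering any given block under any option. Their reachability guarantee, Theorem 4 of [1], assumes transitions of weight greater than $\delta$. Such transitions can also prevent compression, since a chain of them forces its states into different blocks.

This paper studies the other side of that threshold. When every transition has weight at most $p<\delta$, a block can violate stability only if it contains at least $k=\lceil\delta/p\rceil$ successors of some state. One can then restore stability by separating the successors, even when they behave identically. Doing so creates new blocks, which may force further splits.

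We determine the outcome of this trade-off. With a fixed number of options and initial blocks, $n^{\alpha_k+o(1)}$ blocks always suffice, whereas the splitting rule of [1] can produce linearly many. If $\delta/p$ is not an integer and $\delta$ is below the discount factor, no smaller exponent holds for every fixed number of options. The exponent $\alpha_k$ lies strictly below the value $1/k$ that classical hypergraph coloring gives.

## II. MARKOV DECISION PROCESSES AND OPTIONS

A *model* has a set $S$ of $n$ states, $A$ options, and a discount factor $\gamma<1$. The weight $F(s'|s,o)$ is the discounted probability that option $o$, started in $s$, terminates in $s'$ [2]. Thus $F\ge0$ and $\sum_{s'}F(s'|s,o)\le\gamma$. An unavailable option has weight zero. In a Markov decision process (MDP) with primitive actions, $F$ is $\gamma$ times the transition probability. Write $F(B|s,o)=\sum_{s'\in B}F(s'|s,o)$.

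**Definition 1** (following [1], [3]) A partition of $S$ is *$\delta$-stable* if
$$|F(B|s,o)-F(B|s',o)|\le\delta$$
for every block $B$, every option $o$, and all $s,s'$ that share a block.

**Definition 2** A model is *$p$-diffuse* if $F(s'|s,o)\le p$ for all $s,s',o$.

Subgoals, initiation sets and rewards enter through an initial partition that must be refined. For bounded rewards and a fixed number of options, the reward criterion of [1] with a fixed positive tolerance is met by an initial partition with a bounded number of blocks.

Implied constants may depend on all fixed parameters, and $\tilde O$ also hides powers of logarithms. A set is *monochromatic* if all its elements have the same color or label.

## III. RELATED WORK

### A. State Space Partitioning

Dean, Givan and Leach [3] introduced approximately homogeneous partitions of MDPs, and Asadi and Huber [1] use them with options. Even-Dar and Mansour [4] proved that finding a minimal approximately equivalent MDP is NP-hard and gave a bicriteria approximation. They also showed by example a drawback of the maximum norm used in Definition 1, and proved performance guarantees for the $L_1$ norm. Our theorems concern the number of blocks and make no claim about value loss.

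Kiefer and Tang [5] study approximate $L_1$ quotients of Markov chains. Kayali and Suciu [6] study a two-sided version of Definition 1 for graphs. Both papers prove NP-hardness and evaluate compression experimentally. We know of no earlier determination of the worst-case number of blocks for diffuse models.

### B. Hypergraph Coloring

Erdős and Lovász [7] proved that a $k$-uniform hypergraph of maximum degree $\Delta$ can be colored with $O(\Delta^{1/(k-1)})$ colors and no monochromatic edge. Together with the standard device of isolating vertices of high degree, this gives the exponent $1/k$ in Theorem 3 below. Girão, Illingworth, Scott and Wood [8] allow each vertex to lie in a limited number of monochromatic edges. Our Lemma 2 is a statement of that kind with an additional constraint. It borrows their use of fresh palettes and relies on the algorithmic local lemma [9], [10].

The lower bound attaches a smaller construction to sets that might be monochromatic. This idea goes back to Tutte's graphs of large chromatic number [11].

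## IV. THE SIZE OF STABLE PARTITIONS

Throughout, $0<p<\delta<1$ and $k=\lceil\delta/p\rceil\ge2$. Let $\alpha=\alpha_k$ be the positive root of
$$(k-1)\alpha^2+k\alpha=1.\tag{1}$$
Substitution shows that $1/(k+1)<\alpha<1/k$.

### A. Constructing Small Partitions

**Theorem 1** Fix $p,\delta,A,r$ and $\varepsilon>0$. In every $p$-diffuse model with $n$ states and $A$ options, every partition with at most $r$ blocks has a $\delta$-stable refinement with $O(n^{\alpha+\varepsilon})$ blocks. It can be found in expected polynomial time.

**Proof:** See appendix.

Informally, the exponent arises as follows. Isolating about $n^\alpha$ states leaves in-degrees at most $\Delta=n^{1-\alpha}$. About $\Delta^{1/(2k-2)}$ labels then ensure that no state sends weight greater than $\delta$ to two different classes. For each label, what remains behaves like a problem of size $\sqrt\Delta$. The balance $n^\alpha=\Delta^{1/(2k-2)}(\sqrt\Delta)^\alpha$ is Equation 1.

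*1) Example:* Suppose that $\delta<\min(kp,\gamma)$, and put $p'=\min(p,\gamma/k)$. Take one action, layers $L_0,\dots,L_m$ of $k$ states each, and a set $X$ of $\lceil1/p\rceil$ further states. For $i\ge1$, each state of $L_i$ sends weight $p'$ to each state of $L_{i-1}$. All remaining weight is spread evenly over $X$. The initial partition separates $L_0$ from the rest.

Splitting off maximal stable sub-blocks, as in [1], never separates states with identical transitions, so it keeps each layer together. If $L_{i-1}$ is a block, then $kp'>\delta$ forces $L_i$ to be a block. The result has at least $m+1=\Omega(n)$ blocks.

Instead, make the states of $L_0\cup X$ singletons and group the other states by their position within a layer. No block receives more than $p$ from any state. This partition is stable and has only $2k+\lceil1/p\rceil$ blocks.

### B. A Matching Lower Bound

The example shows that a lower bound must withstand partitions that separate identical states. The next theorem holds for all partitions, however they are computed.

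**Theorem 2** Fix $p<\delta<\gamma$ with $\delta/p$ not an integer, and fix $\varepsilon>0$. There is an $A$ such that, for all large $n$, some $p$-diffuse MDP with $n$ states and $A$ primitive actions has a goal set $G$ for which every $\delta$-stable refinement of $\{G,S\setminus G\}$ has at least $n^{\alpha-\varepsilon}$ blocks.

**Proof:** See appendix.

*1) Example:* For $\delta<\gamma$, the least exponent valid for every fixed number of options takes the following values.

| Largest transition weight | Exponent |
|---|---|
| $\delta/2<p<\delta$ | $\sqrt2-1\approx0.414$ |
| $\delta/3<p<\delta/2$ | $(\sqrt{17}-3)/4\approx0.281$ |
| $\delta/4<p<\delta/3$ | $(\sqrt7-2)/3\approx0.215$ |

### C. Growing Option Sets

An agent that keeps discovering subgoals also keeps adding options. Logarithmically many options already change the answer.

**Theorem 3** Fix $p,\delta,r$ and $\varepsilon>0$, and let $A=\lfloor\log_2n\rfloor$. In every $p$-diffuse model, every partition with at most $r$ blocks has a $\delta$-stable refinement with $O(n^{1/k+\varepsilon})$ blocks. If $\delta<\gamma$ and $\delta/p$ is not an integer, then for all large $n$ some $p$-diffuse MDP with two initial blocks requires $n^{1/k-\varepsilon}$ blocks.

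**Proof:** See appendix.

## V. CONCLUSION

For fixed $p<\delta$ and boundedly many options and initial blocks, $\delta$-stability can always be achieved with $n^{\alpha_k+o(1)}$ blocks. When $\delta<\gamma$ and $\delta/p$ is not an integer, this exponent is optimal over bounded option sets, and it becomes $1/k$ with $\log_2 n$ options. We have not determined the exponent for a particular number of options, such as one, or at integer values of $\delta/p$.

## APPENDIX

### A. The Upper Bound

**Lemma 1 (Moser and Tardos [9]; Haeupler, Saha and Srinivasan [10, Theorem 2.2])** Consider finitely many bad events determined by independent variables. For an event $E$, let $d(E)$ count the other bad events that share a variable with $E$. Suppose that $0<y<1$ and $\Pr(E)\le y(1-y)^{d(E)}$ for every bad $E$. Then the resampling algorithm finds an assignment avoiding all bad events, using at most $y/(1-y)$ expected resamplings per bad event. Any event $E$ determined by the variables holds in its output with probability at most $\Pr(E)(1-y)^{-d(E)}$.

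**Lemma 2** Fix $z$, and let $\Delta\ge1$, $m\ge2$ and $|U|\le m$. Let $\mathcal Z$ and $\mathcal W$ be families of subsets of $U$, with repetitions allowed. Suppose that members of $\mathcal Z$ have size at most $z$, members of $\mathcal W$ have size at least $k$, and each element lies in at most $\Delta$ members of each family. In expected polynomial time, $U$ can be labeled with $O(\Delta^{1/(2k-2)}\log^2m)$ labels so that:

1. no member of $\mathcal Z$ contains two disjoint monochromatic $k$-sets, whether their labels are equal or different;
2. each element lies in at most $\sqrt\Delta$ monochromatic members of $\mathcal W$.

**Proof:** Put $L=\lceil\log_2m\rceil+1$ and $t=\lceil CL\Delta^{1/(2k-2)}\rceil$, where $C\ge4$ is a large constant. Give each element an independent uniform vector in $\{1,\dots,t\}^L$. Call a set *$i$-flat* if coordinate $i$ is constant on it.

For disjoint $k$-sets $e,e'$ inside a member of $\mathcal Z$, and for $i,i'\le L$, declare it bad that $e$ is $i$-flat and $e'$ is $i'$-flat. This event has probability $t^{2-2k}$ and involves $2k$ vectors. Each vector occurs in at most $\Lambda=z^{2k}L^2\Delta$ bad events.

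Put $y=2t^{2-2k}$. Since $t^{2k-2}\ge C^2L^2\Delta$, a large $C$ gives $(1-y)^{2k\Lambda}\ge1/2$. Lemma 1 therefore applies. It increases the probability of an event involving at most $2kL$ vectors by a factor of at most $2^L$.

Fix a $k$-subset of each member of $\mathcal W$. Let $X_i(u)$ count the members containing $u$ whose fixed subset is $i$-flat. Expand the product of these counts into at most $\Delta^L$ indicators. Each involves at most $kL$ vectors and originally has probability $t^{(1-k)L}$. Hence, in the output,
$$\mathbb E\prod_{i=1}^LX_i(u)\le(2\Delta t^{1-k})^L\le(\sqrt\Delta/2)^L.$$
By Markov's inequality, all the $X_i(u)$ exceed $\sqrt\Delta$ with probability at most $2^{-L}\le1/(2m)$. So with probability at least $1/2$, every $u$ has an index $i(u)$ with $X_{i(u)}(u)\le\sqrt\Delta$. Repeat until this happens.

Label $u$ by the pair consisting of $i(u)$ and that coordinate of its vector. A monochromatic set containing $u$ is $i(u)$-flat, which gives both properties. □

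**Lemma 3** Fix $D$ and $J$. Suppose that each $s\in S$ has a family $E(s)$ of at most $D$ subsets of $S$, each of size $k$. In expected polynomial time one can assign each state a nonempty word $\chi(s)$ of length at most $J$, using $\tilde O(n^{\alpha+2^{1-J}})$ different words, with the following property. If $\chi$ is constant on some $e\in E(s)$, then its value there is a proper prefix of $\chi(s)$.

**Proof:** A *0-tree* rooted at $s$ is $s$ itself. An *$(h+1)$-tree* rooted at $s$ consists of $s$, a set $e\in E(s)$, and one $h$-tree rooted at each member of $e$. These $k$ distinct trees are its *children*. Trees with the same data are the same object. We use heights at most $J$, so each state is the root of $O(1)$ trees.

For a tree $T$ of height greater than $j$, let $W_j(T)$ be the set of its descendants of height $j$. Then $k\le|W_j(T)|\le k^J$.

In stage $j=0,\dots,J-1$ we label the $j$-trees, using disjoint supplies of *ordinary* and *reserved* labels. Let $\mathcal S_j$ consist of the trees of height at least $j$ for which each of $W_0(T),\dots,W_{j-1}(T)$ is monochromatic. The labels of these sets form the *$j$-word* of $T$. In particular, $\mathcal S_0$ contains all trees. Put
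$$N_0=|\mathcal S_0|=O(n),\qquad N_{j+1}=N_j^{(1-\alpha)/2}.$$
We will arrange that $\mathcal S_J$ is empty and that, for $1\le j<J$:

- (a) the $j$-word of $T\in\mathcal S_j$ uses only ordinary labels and depends only on the root of $T$;
- (b) $|W_{j-1}(T)|<2k$ for every $T\in\mathcal S_j$;
- (c) each $(j-1)$-tree lies in $W_{j-1}(T)$ for at most $N_j$ trees $T\in\mathcal S_j$.

In stage $j$, let $\mathcal T$ consist of the members of $\mathcal S_j$ of height greater than $j$. The *load* of a $j$-tree $u$ is the number of $T\in\mathcal T$ with $u\in W_j(T)$. Put $\Delta=N_j^{1-\alpha}$ if $j<J-1$, and $\Delta=1/2$ if $j=J-1$. Call $u$ a *hub* if its load exceeds $\Delta$.

*Labeling the hubs.* We use $O(N_j/\Delta)$ reserved labels so that no $W_j(T)$ with $T\in\mathcal T$ is monochromatic in a reserved label. If $j=0$, there are at most $k^JN_0/\Delta$ hubs, and we label them distinctly.

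If $j\ge1$, property (c) shows that the $j$-trees with a given child have total load at most $k^JN_j$. Each hub therefore shares a child with at most $k^{J+1}N_j/\Delta$ hubs. Label greedily so that hubs sharing a child get different labels. By (b), any two members of $W_j(T)$ share a child, so this labeling has the required property.

*Labeling the other trees.* If $j=J-1$, every member of every such $W_j(T)$ is a hub. Give all other $j$-trees one ordinary label. Then $\mathcal S_J$ is empty.

If $j<J-1$, let $U$ be the set of $j$-trees that are not hubs. Let $\mathcal W$ contain one copy of $W_j(T)$ for each $T\in\mathcal T$ with $W_j(T)\subseteq U$. For each state $s$, put into $\mathcal Z$ the union of the members of $\mathcal W$ that come from trees rooted at $s$. These unions have bounded size, and both families have degree at most $\Delta$. Apply Lemma 2 with ordinary labels.

Monochromatic sets with different labels are disjoint, so property 1 gives (a) for $j+1$. A monochromatic set of size $2k$ contains two disjoint $k$-sets, so it also gives (b). Property 2 gives (c), since $\sqrt\Delta=N_{j+1}$.

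*The words.* For each state $s$, let $h(s)<J$ be the largest $h$ such that some $h$-tree rooted at $s$ belongs to $\mathcal S_h$. Choose such a tree $T_s$. Let $\chi(s)$ be its $h(s)$-word followed by its own label.

Suppose that all members of $e\in E(s)$ receive the same word $w$, of length $h+1$. The tree rooted at $s$ with children $T_u$, $u\in e$, belongs to $\mathcal S_{h+1}$ and has $(h+1)$-word $w$. Hence $h(s)\ge h+1$. By (a), $w$ is a proper prefix of $\chi(s)$.

*Counting.* Equation 1 gives $(1-\alpha)/(2k-2)=\alpha(1+\alpha)/2$. A stage $j<J-1$ therefore uses $\tilde O((N_j/N_{j+1})^\alpha)$ ordinary labels, and $\tilde O(N_j^\alpha)$ labels in all.

The first $j$ letters of a word of length $j+1$ are ordinary, so they can be chosen in $\tilde O((N_0/N_j)^\alpha)$ ways. This gives $\tilde O(n^\alpha)$ words of each length below $J$. The last stage uses $O(N_{J-1})=O(n^{2^{1-J}})$ labels, which gives the stated bound for length $J$. □

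**Proof of Theorem 1:** We may assume that $\varepsilon<1$ and that $n$ is large. Choose $J$ with $2^{1-J}\le\varepsilon/3$, and put
$$c=(1+A/\delta)^J,\quad \xi=\frac{\varepsilon}{3c},\quad \tau=\delta-(k-1)p>0,\quad \eta=\frac{\tau\xi}3.$$
Call a transition *light* if its weight is at most $\eta$, and *heavy* otherwise.

Give each state one of $q=\lceil n^\xi\rceil$ tags, independently and uniformly. For a fixed pair $(s,o)$ and a fixed tag, the light weight sent to that tag is a sum of independent variables in $[0,\eta]$ with mean at most $1/q$. By the Chernoff bound, it exceeds $\tau$ with probability at most
$$\bigl(e/(\tau q)\bigr)^{\tau/\eta}=O(n^{-3}).$$
There are $Anq$ such sums, so we can find a tagging for which none exceeds $\tau$. Consequently:

(∗) If all states of $B$ have the same tag and $F(B|s,o)>\delta$, then $B$ contains at least $k$ heavy successors of $(s,o)$.

Let $E(s)$ consist of all $k$-sets of heavy successors of $(s,o)$, over all options $o$. Each pair has at most $1/\eta$ heavy successors, so Lemma 3 applies and gives $\chi$.

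We build blocks in order of increasing word length. The *record* of $s$ is the set of triples
$$\bigl(o,\ B,\ \lfloor F(B|s,o)/\delta\rfloor\bigr),$$
where $B$ is an already built block with a shorter word and $F(B|s,o)>\delta$. Two states share a block exactly when they have the same initial block, tag, word and record.

By (∗) and Lemma 3, whenever a final block $B$ has $F(B|s,o)>\delta$, its word is a proper prefix of $\chi(s)$. It therefore appears in the record of $s$. For $s,s'$ in the same block, the weights $F(B|s,o)$ and $F(B|s',o)$ are thus either both at most $\delta$ or in a common interval of length $\delta$. The partition is $\delta$-stable.

Let $b_h$ be the largest number of blocks sharing one word of length at most $h$. A record has at most $A/\delta$ triples, and each refers to a proper prefix of the state's word. Hence
$$b_1\le rq,\qquad b_h\le rq\,(1+AJb_{h-1}/\delta)^{A/\delta}.$$
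It follows that $b_J=O(q^c)=O(n^{\varepsilon/3})$. The total number of blocks is $\tilde O(n^{\alpha+2\varepsilon/3})$. Every step takes expected polynomial time. □

### B. The Lower Bound

A *gadget* is a finite set of nodes with nonnegative integer heights. Nodes of height zero are *entries* and use no actions. Every other node $v$ uses a nonempty set of actions. For each action $a$ that it uses, it has a $k$-set $e_a(v)$ of nodes whose height is one less than its own.

Given a coloring, all entries are *live*. Another node $v$ is live if each $e_a(v)$ is monochromatic and consists of live nodes. The *signature* of a live node is the map that sends each action $a$ it uses to the color of $e_a(v)$. A coloring is *consistent* if live nodes of equal color have equal signatures. A gadget *forces $K$* if every consistent coloring uses at least $K$ colors on live nodes.

**Lemma 4** Suppose that $\delta<\min(kp,\gamma)$. If a gadget with $A$ actions and at most $n-1/p$ nodes forces $K$, then some $p$-diffuse MDP with $n$ states, $A$ actions and two initial blocks requires $K$ blocks.

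**Proof:** Add a set $X$ of states to bring the total to $n$, and let $G$ be the set of entries. Put $p'=\min(p,\gamma/k)$, so that $kp'>\delta$. If $v$ uses $a$, give weight $p'$ to each member of $e_a(v)$. For every state and action, spread the rest of the total weight $\gamma$ evenly over $X$. This MDP is $p$-diffuse.

Color by the blocks of a $\delta$-stable refinement of $\{G,S\setminus G\}$. We show by induction on height that the block of a live node avoids $X$. The block of an entry lies in $G$. Now let a live node $v$ use $a$, and let $B$ be the block containing $e_a(v)$. By induction $B$ avoids $X$. Since $F(B|v,a)>\delta$, every $u$ in the block of $v$ has $F(B|u,a)>0$. Thus $u$ is a node that uses $a$, and $e_a(u)$ meets $B$. This completes the induction.

If $u$ is also live, then $e_a(u)\subseteq B$. By symmetry, $u$ and $v$ have the same signature. The coloring is therefore consistent. □

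A tuple $(e_1,\dots,e_h)$ of $k$-sets has *type* $(c_1,\dots,c_h)$ if each $e_i$ consists of live nodes of color $c_i$. Suppose that all its sets lie at height $j$. To *attach* a gadget at the tuple, add a fresh copy of the gadget and raise its heights by $j+1$. Each former entry now uses actions $1,\dots,h$ with the sets $e_1,\dots,e_h$.

**Lemma 5** Suppose that copies of a gadget forcing $y$ are attached at $m$ tuples of the same height. If a consistent coloring of the whole gadget gives these tuples $m$ distinct types, it has at least $my$ live colors.

**Proof:** Two live nodes of equal color are either both entries, or they have live successors of equal color under a common action. Descending in this way shows that they have equal height.

In each of the $m$ copies the former entries are live, so liveness within the copy agrees with liveness in the whole gadget. Since live nodes of equal color have equal height, the restricted coloring is consistent for the original gadget. Each copy thus has at least $y$ live colors.

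If two copies shared a live color, the same descent would lead to former entries of equal color, one in each copy. Their signatures differ, which is a contradiction. □

When there are fewer than $K$ live colors, we number them within $\{1,\dots,K-1\}$. Types of tuples in a node set $Y$ then depend only on a partial map from $Y$ to this set, which we call a *marking*.

**Lemma 6** Let $|Y|\ge K\ge2$, let $\nu$ be a distribution on the $k$-subsets of $Y$, and let $0<\theta\le1$. There is a list of $\lceil24h|Y|\ln K/\theta\rceil$ tuples of length $h$ with the following property. Take any marking and any set $\Sigma$ of types such that $\Sigma$ or its complement has at most $K$ members. If a tuple drawn from $\nu^h$ has type in $\Sigma$ with probability $\pi\ge\theta$, then at least a fraction $\pi/2$ of the list has type in $\Sigma$.

**Proof:** Draw the list independently from $\nu^h$. For one marking and one $\Sigma$, the Chernoff bound gives failure probability at most $K^{-3h|Y|}$. There are at most $2K^{|Y|+hK}<K^{3h|Y|}$ choices. □

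Fix $0<\rho<1$, and put
$$b=\rho/8,\qquad\lambda=(b/2)^k,\qquad\kappa=k(1+2\rho).$$

**Lemma 7** If $1\ge z_1\ge z_2\ge\dots\ge0$ have sum $m\ge1$, then some integer $x>m/2$ satisfies $z_x\ge b(m/x)^{1+\rho}$.

**Proof:** The terms of index at most $m/2$ sum to at most $m/2$. An integral comparison gives $\sum_{x>m/2}x^{-1-\rho}\le4m^{-\rho}/\rho$. If the conclusion failed, the remaining terms would sum to less than $4bm/\rho=m/2$. □

For an integer $x\ge1$, call $(Y,\nu)$ *$x$-rich* if there are $x$ colors such that, for each of them, a set drawn from $\nu$ consists of live nodes of that color with probability at least $\lambda x^{-\kappa}$. The next lemma forces richness at a polynomial scale with only a constant number of actions.

**Lemma 8** There are constants $M$ and $c>0$, depending on $k$ and $\rho$, with the following property for all large $K$. Some gadget with $2M$ actions and at most $K^{1+5\rho}$ nodes carries $(\log K)^{O(1)}$ pairs $(Y,\nu)$, where each $Y$ consists of at least $K$ nodes of one height. Every consistent coloring with fewer than $K$ live colors makes one of these pairs $x$-rich for some $x$ with $K^c\le x<K$.

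**Proof:** Choose an integer $M\ge4$ so large that
$$\lambda^2M^{\kappa-1}\ge2^{k+1}\qquad\text{and}\qquad(\lambda^2/2)^kM^{\kappa-k}\ge1.\tag{2}$$
Put $R_i=2^{2^{i+1}}$. The *scale* of an integer $x\ge1$ is the $i\ge0$ with $\sqrt{R_i}\le2x<R_i$.

*Construction.* The gadget is a tree of layers. Each layer has a scale and is divided into groups of equal size. It carries two distributions. The *global* one picks a uniform $k$-subset of the layer. The *local* one picks a uniform group and then a uniform $k$-subset of that group.

The first layer $Y_0$ has scale $-1$ and is a single group of $\lceil K^{1+3\rho}\rceil$ entries. A layer $Y$ has one child for each of its two distributions $\nu$ and each $i$ above its scale with $R_i\le4K^{2c}$. To build that child, take the list of Lemma 6 with $h=2$ and $\theta=\lambda^2R_i^{-2\kappa}$. For each listed pair of sets and each $j\in\{1,\dots,M\}$, create a group of
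$$w_i=\lceil(2k/b)R_i^{4\kappa/\rho}\rceil$$
nodes, all of which use these two sets under actions $2j-1$ and $2j$.

There are $O(\log\log K)$ scales, and hence $(\log K)^{O(1)}$ layers. A child of scale $i$ is at least as large as its parent and at most $R_i^B\ln K$ times as large, where $B$ depends only on $k$ and $\rho$. Along a branch, the product of the $R_i$ is at most the square of the largest, and so at most $16K^{4c}$. Choose $c$ with $4Bc\le\rho$ and $2\kappa c\le\rho$. The total size is then at most $K^{1+4\rho+o(1)}$.

*The first layer.* Fix a consistent coloring with fewer than $K$ live colors. A uniform $k$-subset of an $N$-set lies in a given subset of density $d$ with probability at least
$$\max(d-k/N,\,0)^k.\tag{3}$$
Lemma 7 with $m=1$ gives $x<K$ colors, each of density at least $bx^{-1-\rho}$ in $Y_0$. For large $K$ this is at least $2k/|Y_0|$. By (3), $Y_0$ with its global distribution is $x$-rich.

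*Passing to a child.* Suppose that $(Y,\nu)$ is $x$-rich, that $x<K^c$, and that the scale $i$ of $x$ exceeds that of $Y$. Then $x<R_i\le4K^{2c}$, so the corresponding child $Y'$ exists. The $x^2$ ordered pairs of rich colors and the $M$ pairs of actions give $m=Mx^2$ signatures. By Lemma 6, each of them is the signature of at least a fraction
$$f=\lambda^2x^{-2\kappa}/(2M)$$
of the groups of $Y'$.

By consistency, different signatures use disjoint sets of colors. For each color used by these $m$ signatures, take its relative frequency among the live nodes of $Y'$ with its signature. These frequencies sum to $m$. Lemma 7 gives $x'=tm$ colors, with $1/2<t<K$, whose frequencies are all at least $z=bt^{-1-\rho}$. We show that one of the two distributions on $Y'$ is $x'$-rich.

**Case** $t\le R_i^{2\kappa/\rho}$: Here $z\ge2k/w_i$. By (3) and convexity, the local distribution gives each of the $x'$ colors probability at least $f(z/2)^k$. By (2),
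$$\frac{f(z/2)^k}{\lambda(x')^{-\kappa}}=\frac{\lambda^2}{2}M^{\kappa-1}t^{k\rho}\ge1.$$

**Case** $t>R_i^{2\kappa/\rho}$: The live nodes of each of these colors have density at least $fz=\Omega(K^{-1-2\rho})$ in $Y'$. For large $K$ this is at least $2k/|Y'|$. The global distribution gives each color probability at least $(fz/2)^k$. By (2) and $t^\rho>x^{2\kappa}$,
$$\frac{(fz/2)^k}{\lambda(x')^{-\kappa}}=(\lambda^2/2)^kM^{\kappa-k}x^{-2\kappa(k-1)}t^{k\rho}\ge1.$$

Finally, $x'>m/2\ge2x^2$, so the scale of $x'$ exceeds $i$. We can therefore repeat this step until the richness is at least $K^c$. It stays below $K$ because it counts live colors. □

**Proof of Theorem 2:** Put $\beta=1/\alpha$ and $\sigma=1/(\beta-k+1)$. Equation 1 and $k<\beta<k+1$ give
$$1/2<\sigma<1,\qquad1+2\sigma(k-1)=\beta.\tag{4}$$
Take $M$ and $c$ from Lemma 8, and put $H=\lceil1/c\rceil$. Let $g(K)$ be the least size of a gadget with $A$ actions that forces $K$. Here $A=\max(2M,H,K_0)$, where the threshold $K_0$ is large enough for the estimates below and depends only on $k$ and $\rho$.

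*Small $K$.* For $K<K_0$, take $kK$ entries. For each $k$-set of entries and each action $a\le K$, add a node that uses only $a$, with that set. Either the entries have at least $K$ colors, or some $k$-set is monochromatic and yields $K$ different signatures. So $g(K)$ is finite.

*Large $K$.* For $K\ge K_0$, start with the gadget of Lemma 8. Consider each of its pairs $(Y,\nu)$, each $h\le H$, and each power of two $Q$ with $K^\sigma/2\le Q\le K^{2\sigma}$. Take the list of Lemma 6 with
$$\theta=(Q/2)\lambda^H(2Q)^{-\kappa}.$$
At every listed tuple, attach a smallest gadget that forces $\lceil2K/Q\rceil$. This number is less than $K$, so such a gadget exists by induction.

Suppose that a consistent coloring has fewer than $K$ live colors. Some $(Y,\nu)$ is then $x$-rich with $K^c\le x<K$. Let $h\le H$ be least with $x^h\ge K^\sigma$. If $h=1$, then $x^h<K\le K^{2\sigma}$. If $h>1$, then $x\le x^{h-1}<K^\sigma$, and again $x^h<K^{2\sigma}$. The power of two with $Q\le x^h<2Q$ is therefore among those used.

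At least $Q$ types have probability at least $\lambda^H(2Q)^{-\kappa}$ each. The list must realize at least $\min(Q/2,K)$ types, since otherwise the set of unrealized types would have probability at least $\theta$ and contradict Lemma 6. By Lemma 5, the number of live colors is at least
$$\min(Q/2,K)\,\lceil2K/Q\rceil\ge K.$$
This contradiction shows that the new gadget forces $K$.

*Size.* There are $(\log K)^{O(1)}$ lists, each of length $\tilde O(K^{1+5\rho}Q^{\kappa-1})$. Also $Q^{\kappa-k}\le K^{4k\rho}$. For large $K_0$ it follows that
$$g(K)\le K^{1+7k\rho}\max_Q\,Q^{k-1}g(\lceil2K/Q\rceil).\tag{5}$$
Put $\beta'=\beta+16k\rho$. We claim that every $Q$ in the range satisfies
$$KQ^{k-1}\lceil2K/Q\rceil^{\beta'}=O(K^{\beta'-8k\rho}).\tag{6}$$
If $Q\ge K$, the left side is $O(K^{1+2\sigma(k-1)})=O(K^\beta)$ by (4). If $Q<K$, it is
$$O(K^{1+\beta'}Q^{-(\beta'-k+1)})=O(K^{\beta'-16k\rho\sigma}),$$
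because $Q\ge K^\sigma/2$ and $\sigma(\beta-k+1)=1$. Since $\sigma>1/2$, this proves (6).

Take $K_0$ large enough that $K_0^{k\rho}$ exceeds the constant in (6). Then (5) gives $g(K)\le CK^{\beta'}$ by induction, with $C=\max_{K<K_0}g(K)$.

We may assume that $\varepsilon<\alpha$. Choose $\rho$ so that $\beta'(\alpha-\varepsilon)<1$. For $K=\lceil n^{\alpha-\varepsilon}\rceil$, the gadget has $o(n)$ nodes. Since $\delta/p$ is not an integer, $\delta<kp$, and Lemma 4 completes the proof. □

### C. Logarithmically Many Options

**Proof of Theorem 3:** Assume that $\varepsilon<1/k$. For the upper bound, choose tags as in the proof of Theorem 1, with $\xi=\varepsilon/2$. The union bound still holds, and so does (∗).

There are $O(An)$ sets of $k$ heavy successors of a state-option pair. Give a color of its own to each state that lies in more than $n^{1-1/k}$ of them. There are $O(An^{1/k})$ such states. By the theorem of [7] quoted in Section III, the other states can be colored with $O(n^{1/k})$ further colors so that none of the sets is monochromatic.

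Intersect the color classes, the tag classes and the initial blocks. This gives $O(n^{1/k+\varepsilon})$ blocks. By (∗), none receives weight greater than $\delta$ from any state under any option, so the partition is $\delta$-stable.

For the lower bound, put $K=\lceil n^{1/k-\varepsilon}\rceil$ and take the entry layer $Y_0$ of Lemma 8 with its global distribution. For each power of two $Q$ with $1\le Q<K$, take the list of Lemma 6 with $h=1$ and $\theta=(Q/2)\lambda(2Q)^{-\kappa}$. For every listed set $e$, add $\lceil2K/Q\rceil$ nodes with distinct nonempty sets of actions, each using $e$ under all its actions. This is possible because $2^A>2K$ for large $n$.

Suppose that a consistent coloring has fewer than $K$ live colors. As shown in Lemma 8, $Y_0$ is $x$-rich for some $x<K$. Choose $Q\le x<2Q$. The corresponding list realizes at least $Q/2$ types, by the same argument as in Theorem 2. The added nodes then have at least $K$ distinct signatures, a contradiction.

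The gadget thus forces $K$. Since $\kappa>2$, its size is
$$\tilde O\Bigl(\max_QK^{1+3\rho}Q^{\kappa-1}K/Q\Bigr)=\tilde O(K^{\kappa+3\rho}),$$
which is $o(n)$ for small $\rho$. Apply Lemma 4. □

## REFERENCES

[1] M. Asadi and M. Huber, "Learning state and action hierarchies for reinforcement learning using autonomous subgoal discovery and action-dependent state space partitioning," Tech. Rep. CSE-2005-12, University of Texas at Arlington, 2005.

[2] R. S. Sutton, D. Precup, and S. Singh, "Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning," *Artificial Intelligence*, vol. 112, 1999.

[3] T. Dean, R. Givan, and S. Leach, "Model reduction techniques for computing approximately optimal solutions for Markov decision processes," in *Proc. UAI*, 1997.

[4] E. Even-Dar and Y. Mansour, "Approximate equivalence of Markov decision processes," in *Proc. COLT*, 2003.

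[5] S. Kiefer and Q. Tang, "Approximate bisimulation minimisation," in *Proc. FSTTCS*, 2021.

[6] M. Kayali and D. Suciu, "Quasi-stable coloring for graph compression: Approximating max-flow, linear programs, and centrality," arXiv:2211.11912, 2022.

[7] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, North-Holland, 1975, pp. 609–627.

[8] A. Girão, F. Illingworth, A. Scott, and D. R. Wood, "Defective colouring of hypergraphs," arXiv:2207.10514, 2022.

[9] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *Journal of the ACM*, vol. 57, no. 2, 2010.

[10] B. Haeupler, B. Saha, and A. Srinivasan, "New constructive aspects of the Lovász local lemma," *Journal of the ACM*, vol. 58, no. 6, 2011; arXiv:1001.1231.

[11] B. Descartes, "Solution to advanced problem no. 4526," *American Mathematical Monthly*, vol. 61, 1954.
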